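# A FAST FULLY COMBINATORIAL ALGORITHM FOR BISUBMODULAR FUNCTION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-valued bisubmodular function on $n$ elements, given by an evaluation oracle, can be minimized deterministically with $O(n^2\log n)$ evaluations and $O(n^3\log n)$ additions, subtractions, comparisons, and array accesses. This improves on the fastest known fully combinatorial algorithms, even for submodular functions. If multiplication and division are allowed, the same strongly polynomial bound holds for exact line search, in an arbitrary direction, from a point of a bisubmodular or submodular polyhedron.

**Key words.** bisubmodular function, fully combinatorial algorithm, line search

**AMS subject classification.** 90C27

## 1. Introduction.

Let $V$ be a set of $n\ge2$ elements. We identify a pair $(X,Y)$ of disjoint subsets of $V$ with the vector $q=\chi_X-\chi_Y$, call it a *signed set*, and put $|q|=|X\cup Y|$. The collection of signed sets is denoted by $3^V$. For $p,q\in3^V$, let $p\sqcup q$ be the componentwise sign of $p+q$. Let $p\sqcap q$ retain the components on which $p$ and $q$ agree and be zero elsewhere. A function $f:3^V\to\mathbf R$ is *bisubmodular* if

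$$f(p)+f(q)\ge f(p\sqcup q)+f(p\sqcap q)\qquad(p,q\in3^V).$$

We write EO for the time needed to evaluate $f$. Following Iwata [17], an algorithm is *fully combinatorial* if its only numerical operations are oracle calls, additions, subtractions, and comparisons. This paper gives a deterministic fully combinatorial algorithm that minimizes $f$ in

$$O(n^2\log n\cdot\mathrm{EO}+n^3\log n)\tag{1.1}$$

time.

Rank functions of delta-matroids are bisubmodular [4], and so bisubmodular function minimization includes the membership problem for delta-matroid polyhedra. It also includes the minimization of a submodular set function $g$, through $f(X,Y)=g(X)+g(V\setminus Y)-g(V)$.

Qi [24] observed that the ellipsoid method applies to a convex extension of $f$. Fujishige–Iwata [12] gave the first combinatorial polynomial algorithm. For integer-valued $f$ with $f(0)=0$ and maximum value $M$, it performs $O(n^5\log M)$ evaluations and arithmetic operations. McCormick–Fujishige [23] obtained a strongly polynomial version running in $O(n^7\log n\cdot\mathrm{EO})$ time and a fully combinatorial version running in $O(n^9\log^2n\cdot\mathrm{EO})$ time.

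General cutting plane methods, which use multiplication and division, give better bounds when applied to Qi's extension. The randomized method of Jiang–Lee–Song–Wong [19] takes $O((n^2\mathrm{EO}+n^3)\log nM)$ time for integer-valued $f$. The method of Jiang–Lee–Song–Zhang [20] takes $O(n^3\log n\cdot\mathrm{EO}+n^4\log n)$ time.

For submodular functions there are two recent advances. Ene–Nguyen [7] achieve $O(n^2\log n\cdot\mathrm{EO}+n^3\log^{O(1)}n)$ time with randomization and exact real arithmetic. Their deterministic version has $n^{\omega+1}$ in place of $n^3$, where $\omega$ is the exponent of matrix multiplication. Kamiyama [21] gives a fully combinatorial algorithm running in $O(n^5\mathrm{EO}+n^6)$ time. The bound (1.1) improves both terms of Kamiyama's bound by a factor of $n^3/\log n$. It has the same number of evaluations as [7], and it holds for all bisubmodular functions.

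Our algorithm also minimizes functions that are not bisubmodular themselves, provided that their level sets are described by bisubmodular functions (Theorem 4.9). The main example is line search: given a point of a bisubmodular or submodular polyhedron and a direction, find the longest feasible step. For submodular polyhedra and arbitrary directions, the strongly polynomial method of Goemans–Gupta–Jaillet [13] uses about $n^2$ submodular function minimizations, and Gupta–Zhu [16] give a faster weakly polynomial method. Allowing multiplication and division, we solve the problem exactly in time (1.1), the cost of one minimization.

The algorithm rests on two observations. First, the function values along a chain of signed sets yield a valid inequality that is a *nonnegative* combination of vectors with at most two nonzero components. If the chain comes from a point with well separated components, then only the leading $O(\log n)$ bits of the coefficients matter, however widely the function values vary. These bits can be found by doubling and subtracting. Second, after suitable contractions such a point can be constructed deterministically in $O(n^2)$ amortized time.

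Several other ingredients come from earlier work. Deducing an equation from integrality and small width is due to Grötschel–Lovász–Schrijver [14]; see also Jiang [18]. Keeping all cuts through the contractions is the approach of Ene–Nguyen [7]. Our query point is that of the second-order perceptron [3]. Adding and deleting cuts according to their leverage, with a determinant as potential, follows Vaidya [25] and Atkinson–Vaidya [1]. The rescaling of individual cuts is related to [5, 15]. A deterministic cutting plane method with quadratic work per iteration appears in [26], and we claim no novelty for that cost itself. We develop our own version because we need one that works with $O(\log n)$-bit numbers.

## 2. Bisubmodular polyhedra.

This section reduces minimization to a search for a certain chain of signed sets. We assume $f(0)=0$, which is achieved by subtracting a constant. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

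The bisubmodular polyhedron of $f$ is

$$\mathrm P(f)=\{x\in\mathbf R^V\mid x\cdot q\le f(q)\ \text{for all }q\in3^V\}.$$

**THEOREM 2.1** (Fujishige [9]). *We have $\min\{\|x\|_1\mid x\in\mathrm P(f)\}=-\min\{f(q)\mid q\in3^V\}$.*

A *chain* is a sequence of signed sets in which each member agrees with its predecessor on the support of the predecessor. The greedy algorithm [6], [10, section 3.5(b)] shows that for every chain there is a $y\in\mathrm P(f)$ with $y\cdot q=f(q)$ for all members $q$ of the chain.

For $x\in\mathbf R^V$ and $\theta\ge0$, let $x[\theta]$ be the signed set that equals $-\operatorname{sign}x(v)$ where $|x(v)|>\theta$ and is zero elsewhere. Let $x^*$ be the point of $\mathrm P(f)$ with minimum Euclidean norm. The next fact belongs to Fujishige's theory of principal partitions [8, 11]. We include a proof.

**LEMMA 2.2.** *If $\theta>0$ differs from every $|x^*(v)|$, then $x^*[\theta]$ is the unique minimizer of $f(q)+\theta|q|$.*

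*Proof.* The distinct nonzero signed sets of the form $x^*[\theta']$ make up a chain $(p_i)$, and $-x^*=\sum_i\alpha_ip_i$ with all $\alpha_i>0$. Since $x^*$ maximizes $-x^*\cdot x$ over $\mathrm P(f)$, the greedy algorithm gives $\sum_i\alpha_i\,x^*\cdot p_i\ge\sum_i\alpha_if(p_i)$. Hence $x^*\cdot p_i=f(p_i)$ for each $i$. For any $q\in3^V$,

$$f(q)+\theta|q|\ge x^*\cdot q+\theta|q|\ge\sum_{v\in V}\min\{0,\theta-|x^*(v)|\}.$$

Both inequalities are tight for $q=x^*[\theta]$, and the second is strict for every other $q$. ∎

Contractions are recorded by a *frame*. This consists of a set $K\subseteq V$ and signed sets $p_v$ $(v\in K)$ with disjoint supports and $p_v(v)=1$. A signed set $q$ *conforms* to the frame if $q=\sum_{v\in K}q(v)p_v$.

A linear ordering $(v_1,\dots,v_k)$ of $K$ and signs $\sigma_1,\dots,\sigma_k\in\{\pm1\}$ determine a chain $q_0=0,q_1,\dots,q_k$ and vectors $b_1,\dots,b_k$ by

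$$q_j=\sum_{i\le j}\sigma_ip_{v_i},\qquad b_j=\sigma_j\chi_{v_j}-\sigma_{j+1}\chi_{v_{j+1}}\quad(j<k),\qquad b_k=\sigma_k\chi_{v_k}.$$

Since $\sum_{j\ge i}b_j=\sigma_i\chi_{v_i}$, every conforming $q$ satisfies

$$q=\sum_{j=1}^k(b_j\cdot q)\,q_j.\tag{2.1}$$

Taking the inner product with a greedy vector for the chain gives

$$\sum_{j=1}^k(b_j\cdot q)\,f(q_j)\le f(q).\tag{2.2}$$

Let $\mathcal Q$ be a family of signed sets, called *targets*. A *height oracle* for $\mathcal Q$ receives a frame to which all targets conform, together with an ordering and signs. It returns numbers $F_1,\dots,F_k\ge0$ such that

$$\sum_{j=1}^kF_j\,(b_j\cdot q)\le0\qquad(q\in\mathcal Q).\tag{2.3}$$

The chain is *flat* if all the heights $F_j$ are zero. This includes the case $k=0$.

To minimize $f$, we take as targets all signed sets that minimize $f(q)+\theta|q|$ for some $\theta\ge0$. Put $m_j=|q_j|$. Let $\varphi$ be the largest convex nonincreasing function on $[0,m_k]$ with $\varphi(m_j)\le f(q_j)$ for $j=0,\dots,k$. Its graph follows the lower convex hull of the points $(m_j,f(q_j))$ down to the minimum and is horizontal afterwards. This is the usual isotonic regression along a chain; see [2]. Define

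$$F_j=f(q_j)-\varphi(m_j),\qquad\theta_j=\frac{\varphi(m_{j-1})-\varphi(m_j)}{m_j-m_{j-1}}.\tag{2.4}$$

Then $\theta_1\ge\dots\ge\theta_k\ge0$. Put $y=-\sum_j\theta_j\sigma_jp_{v_j}$.

**LEMMA 2.3.** *The numbers $F_j$ in (2.4) satisfy (2.3). If the chain is flat, then $q_k$ minimizes $f$, $y=x^*$, and $\|y\|_1=-f(q_k)$.*

*Proof.* We have $y\cdot q_j=\varphi(m_j)$. For an integer $m\le m_k$, the number $-\varphi(m)$ is the sum of the $m$ largest values $|y(v)|$. Hence $y\cdot q\ge\varphi(|q|)$ for every conforming $q$. By (2.1) and (2.2),

$$\sum_jF_j\,(b_j\cdot q)\le f(q)-y\cdot q\le f(q)-\varphi(|q|).\tag{2.5}$$

Suppose $q$ minimizes $f+\theta|\cdot|$ with $\theta\ge0$. The affine function $m\mapsto f(q)+\theta(|q|-m)$ is nonincreasing and is at most $f(q_j)$ at each $m_j$. It therefore lies below $\varphi$. Thus $f(q)\le\varphi(|q|)$, which proves (2.3).

If the chain is flat, then (2.5) gives, for the same $q$,

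$$f(q)+\theta|q|\ge\varphi(|q|)+\theta|q|\ge\min_j\{f(q_j)+\theta m_j\}.$$

The last minimum is attained by the chain member $y[\theta]$, and also by $q_k$ when $\theta=0$. So $q_k$ minimizes $f$. By Lemma 2.2, $y[\theta]=x^*[\theta]$ for all but finitely many $\theta>0$, and hence $y=x^*$. Finally, $\|y\|_1=-\varphi(m_k)=-f(q_k)$. ∎

## 3. Scaling algorithm.

This section describes an algorithm that finds a flat chain for any height oracle.

We adjoin a coordinate $0$ to $V$, put $d=n+1$, and extend vectors in $\mathbf R^V$ by zero. Let $D$ be the least power of two with $D\ge2^{60}d^2$, and set

$$\eta=D^{-84},\qquad\ell=\lceil\log_2d\rceil.$$

No attempt is made to optimize these constants. To *round* a number is to replace it by a nearest multiple of $\eta$, with a fixed rule for ties. For a positive definite matrix $C$, we write $\|u\|_C=(u^\top Cu)^{1/2}$.

A *cut* is an integer vector $c$ with

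$$c(0)=2n,\qquad|c(v)|\le D^{19}\quad(v\in V),\qquad c\cdot(\chi_0+q)\ge0\quad(q\in\mathcal Q).$$

The algorithm keeps a frame and a list of cuts $c_i$ $(i\in I)$. Each cut has its own scale $\omega_i$, an integer power of two, and we call $a_i=\omega_ic_i$ a *row*. Each row has a coefficient $\lambda_i$ and a weight $\kappa_i\in\{1,16\}$. These data define

$$s=\sum_{i\in I}a_i,\qquad A=\mathrm{Id}+\sum_{i\in I}\frac{a_ia_i^\top}{\kappa_i},$$

$$x=\sum_{i\in I}\lambda_ia_i,\qquad E=\|x\|^2+\sum_{i\in I}\kappa_i(1-\lambda_i)^2.$$

The algorithm aims to increase $\det A$ while $E$ stays small.

It also keeps a symmetric approximation $B$ to $A^{-1}$ and approximations $\rho_i$ to $c_i^\top Bc_i$. Inserting, deleting, or rescaling a row changes $A$ to $A+\beta uu^\top$ for some scalar $\beta$ and row $u$. Each such change is accompanied by the *update*

$$\rho_i:=\rho_i-\frac{\beta(c_i^\top Bu)^2}{1+\beta u^\top Bu}\quad(i\in I),\qquad B:=B-\frac{\beta\,Buu^\top B}{1+\beta u^\top Bu},\tag{3.1}$$

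with all resulting entries rounded. For a new row, $\rho_i$ is set to $c_i^\top Bc_i$ just before the update.

The algorithm proceeds in phases. A phase applies two procedures, Contract and Spread, and then performs $\ell$ iterations.

The *roots* of $K$ are the vectors $\chi_v$ and $\chi_u\pm\chi_v$ for distinct $u,v\in K$, where only one of $\chi_u-\chi_v$ and $\chi_v-\chi_u$ is retained. There are $N=|K|^2$ roots.

Procedure Contract scans the roots once and acts on each $b$ that is still a root of the current $K$ and satisfies $b^\top Bb\le2D^{-2}$. If $b=\chi_v$, it deletes $v$ from $K$. If $b=\chi_u\pm\chi_v$, it sets $p_u:=p_u\mp p_v$ and deletes $v$ from $K$.

Afterwards, every root $b$ has an element $v$ in its support with $|b\cdot B\chi_v|>D^{-2}$. We choose one and call $B\chi_v$ the *owner* of $b$. Procedure Spread, shown in Figure 3.1, merges these columns into one vector that is not nearly orthogonal to any root.

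```
Spread:
  Form a list of 2^ℓ vectors: Bχ_v (v ∈ K), padded with zero vectors;
  π_b := 1 for every root b;
  For r = 0, …, ℓ−1 do
      Group the list into pairs (z′, z″);
      For each root b, take the pair containing its owner and let t_b
          solve b·(z′ + t z″) = 0   (t_b := ∞ if b·z″ = 0);
      H := [0,1);  R_0 := the set of roots;  j := 0;
      While R_j ≠ ∅ do
          Bisect H into two half-open intervals;
          H′ := a half minimizing the π-weight of {b ∈ R_j | t_b ∈ H′};
          R_{j+1} := {b ∈ R_j | t_b ∈ H′};
          H := the middle half of H′;  j := j+1;
      t := the left end of H;
      Replace each pair by z′ + t z″, rounded, which now owns
          the roots owned by z′ or z″;
      For each j and b ∈ R_j \ R_{j+1} do  π_b := 2^⌈j/2⌉ π_b + 8^(r+1);
  Return the remaining vector ξ.
```

FIG. 3.1. *Procedure* Spread.

**LEMMA 3.1.** *After Contract, if $K\ne\emptyset$, Procedure Spread performs $O(n^2\log n)$ arithmetic operations and returns a vector $\xi$ with $|b\cdot\xi|\ge D^{-15}$ for every root $b$. Moreover, $\xi=\sum_{v\in K}\alpha_vB\chi_v+e$ with $0\le\alpha_v\le1$ and $\|e\|_\infty\le d\eta$.*

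*Proof.* We show by induction that after $r$ rounds

$$\pi_b\ge8^r,\qquad\sum_b\pi_b\le2N8^r,\qquad|b\cdot z|\ge\nu_b:=\frac{D^{-2}}{32^r\pi_b^4},\tag{3.2}$$

where $z$ is the owner of $b$. This is clear for $r=0$.In a round, the weight of $R_j$ is at most $2^{-j}$ times the total weight. Hence $|R_j|\le2N2^{-j}$, and the round takes $O(N+d^2)$ operations. Since $\sum_{j\ge0}2^{\lceil j/2\rceil-j}=4$, the new weights sum to at most $8N8^r+N8^{r+1}=2N8^{r+1}$. This proves the first two assertions of (3.2). As $2^\ell\le2d$, they imply $\nu_b\ge D^{-2}/(2^{21}d^{25})\ge D^{-15}$ throughout.

Now let $b\in R_j\setminus R_{j+1}$. The number $t_b$ lies outside the half selected at stage $j$, which has length $4^{-j}/2$, while $t$ lies in its middle half. So $|t-t_b|\ge4^{-j}/8$. If $|b\cdot z''|\ge\nu_b/2$, this gives

$$|b\cdot(z'+tz'')|\ge4^{-j}\nu_b/16.$$

Otherwise $z'$ owns $b$, and the left side is at least $\nu_b/2$. In both cases it is at least twice the new value of $\nu_b$. Rounding changes it by at most $\eta\le D^{-15}$, so (3.2) is preserved.

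The expression for $\xi$ follows because fewer than $2d$ vectors are rounded and all multipliers lie in $[0,1]$. ∎

Procedure Cut$(w)$ is the only one that uses the height oracle. It chooses $t\in\{0,D^{-3},2D^{-3},\dots,ND^{-3}\}$ so that $z=w+t\xi$ satisfies

$$|b\cdot z|\ge D^{-18}/2\quad\text{for every root }b.\tag{3.3}$$

By Lemma 3.1, each root excludes at most one of the $N+1$ candidates. A suitable $t$ is therefore found in $O(N)$ operations.

The procedure then orders $K$ by decreasing $|z(v)|$, takes the signs from $z$, and obtains the heights. If the chain is flat, the algorithm stops and returns it. Otherwise the procedure returns

$$c=2n\chi_0-\sum_{j=1}^k\gamma_jb_j,\qquad\text{where}\quad\gamma_j=\left\lfloor\frac{D^{19}F_j}{\max_iF_i}\right\rfloor.\tag{3.4}$$

**LEMMA 3.2.** *If all targets conform to the frame, then $c$ is a cut. If $\|z\|\le\sqrt D$, then $c\cdot z\le0$.*

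*Proof.* With $\gamma_0=0$ we have $|c(v_j)|=|\gamma_j-\gamma_{j-1}|\le D^{19}$. Since $|b_j\cdot q|\le2$, inequality (2.3) gives $\sum_j\gamma_j(b_j\cdot q)\le2n$ for every target $q$. Thus $c$ is a cut.

Each $b_j$ is a root up to sign, and the choice of ordering and signs makes $b_j\cdot z$ nonnegative. So $b_j\cdot z\ge D^{-18}/2$ by (3.3). All $\gamma_j$ are nonnegative, and one of them equals $D^{19}$. Therefore $c\cdot z\le2n\sqrt D-D/2\le0$. ∎

The complete algorithm appears in Figure 3.2.

```
Flat-Chain:
Initialization:
  K := V;  p_v := χ_v (v ∈ V);  I := ∅;  B := Id;
Repeat
  Contract;
  If K = ∅ then return the chain consisting of 0;
  ξ := Spread;
  Repeat ℓ times
    1. a° := 0;
       If |I| = 2^37 d then
           Choose j ∈ I minimizing ω_j² ρ_j;
           a° := λ_j a_j;  delete j from I;  update;
    2. w := Bs;
       If w·a° < 0 then c := c_j else c := Cut(w);
    3. a := ωc, where ω is the power of two with 2^(−20) < aᵀBa ≤ 2^(−18);
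       h := B(a − a°);
       For i ∈ I do  λ_i := λ_i − (a_i·h)/κ_i, rounded;
       Insert the row a with coefficient 1 and weight 1;  update;
    4. For i ∈ I do
           If λ_i < 1/2 then  a_i := a_i/2;  λ_i := 2λ_i;  κ_i := 16;  update;
           Else if λ_i > 2 then  a_i := 2a_i;  λ_i := λ_i/2;  update;
End.
```

FIG. 3.2. *The scaling algorithm. The instruction "update" refers to* (3.1).

## 4. Validity and complexity.

We first establish the invariants of the algorithm. An *event* is an insertion in Step 3 or a single halving or doubling in Step 4. For now we consider only the part of the run up to its $D$th event. Lemma 4.6 will show that this is the whole run.

The state at the beginning of a phase or iteration is *regular* if:

- all targets conform to the frame;
- $c_i$ is a cut and $1/2\le\lambda_i\le2$ for each $i\in I$;
- $E\le2^{-17}T$, where $T\le D$ is the number of insertions so far.

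The initial state is regular. Lemmas 4.1–4.4 form one induction, and in each of them we assume that all such states encountered so far are regular.

**LEMMA 4.1.** *During an iteration, $A$ is at most five times its value at the beginning of that iteration in the positive semidefinite order. At all times, $\|A\|\le D^{40}$, the matrix $B$ is positive definite, and*

$$\|B^{-1}-A\|\le1/D,\qquad\bigl|\omega_i^2\rho_i-\|a_i\|_B^2\bigr|\le1/D\quad(i\in I).$$

*Proof.* Every cut satisfies $\|c\|\le D^{19}c(0)$. In a regular state,

$$\sum_i\|a_i\|\le D^{19}\sum_ia_i(0)\le2D^{19}x(0)\le2D^{19}\sqrt E\le D^{20}/4.$$

Hence $\|A\|\le1+D^{40}/16\le D^{40}/5$ at the beginning of an iteration.

We argue by induction on the number $m\le2D$ of updates, with the stronger hypothesis $\|B^{-1}-A\|\le mD^{-3}$. Deleting or halving a row decreases $A$. An inserted row has $a^\top A^{-1}a\le2a^\top Ba\le1/4$, so the insertion increases $A$ by a factor of at most $5/4$. Each row is doubled at most once in an iteration. Thus the next matrix $A'=A+\beta uu^\top$ obeys the stated bounds.

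Put $\hat A=B^{-1}+\beta uu^\top$. Then $\|\hat A-A'\|\le mD^{-3}$, so the eigenvalues of $\hat A$ lie in $[1/2,2D^{40}]$. By the Sherman–Morrison formula, the new $B$ is $\hat A^{-1}+R$, where the rounding error $R$ is symmetric and $\|R\|\le d\eta$. This matrix is positive definite, and its inverse differs from $\hat A$ by at most

$$2\|\hat A\|^2\|R\|\le8dD^{-4}\le D^{-3}.$$

This completes the induction.

Each update adds at most $\eta+d\eta\|c_i\|^2\le2d\eta\|c_i\|^2$ to the error in $\rho_i$. Since $\|a_i\|^2\le16\|A\|$, the error in $\omega_i^2\rho_i$ is at most $64dD^{41}\eta\le1/D$. ∎

Because $A\succeq\mathrm{Id}$, the lemma implies

$$(1-1/D)A\preceq B^{-1}\preceq(1+1/D)A.\tag{4.1}$$

**LEMMA 4.2.** *All targets conform to the frame after Contract.*

*Proof.* Let $q$ be a target and put $\bar q=\chi_0+q$. The numbers $a_i\cdot\bar q$ are nonnegative, and their sum is at most $2x\cdot\bar q\le2\sqrt{dE}$. Hence $\|\bar q\|_A^2\le d+4dE\le dD$. If Contract acts on a root $b$, then by (4.1)

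$$(b\cdot q)^2\le\|b\|_B^2\,\|\bar q\|_{B^{-1}}^2\le2D^{-2}\cdot2dD<1.$$

The integer $b\cdot q$ is therefore zero, which is the equation imposed by the new frame. ∎

In the next two lemmas, $x$ and $E$ denote values at the beginning of the iteration, while $I$, $s$, $A$, and $B$ denote values after Step 1. Thus

$$s=x-a^\circ+\sum_{i\in I}(1-\lambda_i)a_i.\tag{4.2}$$

We put $\varepsilon=\|a\|_B^2$, so that $2^{-20}<\varepsilon\le2^{-18}$.

**LEMMA 4.3.** *A row $a_j$ deleted in Step 1 satisfies $a_j^\top A^{-1}a_j\le2^{-31}$. In every iteration that reaches Step 3, we have $\|a^\circ\|_B\le2^{-14}$ and $w\cdot(a-a^\circ)\le\varepsilon/8$.*

*Proof.* Let $A_0$ be the matrix before a deletion. Then $\sum_ia_i^\top A_0^{-1}a_i\le16d$, and the sum has $2^{37}d$ terms. So some term is at most $2^{-33}$. By Lemma 4.1 and (4.1), the chosen row has $a_j^\top A_0^{-1}a_j\le2^{-32}$. It follows that $A\succeq A_0/2$ and $a_j^\top A^{-1}a_j\le2^{-31}$. Hence $\|a_j\|_B^2\le2^{-30}$ and $\|a^\circ\|_B\le2^{-14}$.

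Suppose $w\cdot a^\circ<0$. Then $a$ and $a^\circ$ are positive multiples of the same cut, and $\|a\|_B>\|a^\circ\|_B$. Therefore $w\cdot(a-a^\circ)<0$.

Otherwise Cut is called. At the beginning of the phase, Lemmas 3.1 and 4.1 give $\|\xi\|_A\le2n+1$. Since then, $A$ has grown by a factor of at most $5^\ell\le(2d)^3$. Consequently

$$\|z-w\|_{B^{-1}}\le d^2D^{-3}\cdot8d^{5/2}\le2^{-13}.$$

By (4.2) and the Cauchy–Schwarz inequality,

$$\|w\|_{B^{-1}}^2=s\cdot w\le\sqrt E\,\|w\|_A+\|a^\circ\|_B\|w\|_{B^{-1}}.$$

So $\|w\|_{B^{-1}}\le2\sqrt E+1$, and $\|z\|\le2\|z\|_{B^{-1}}\le4\sqrt E+4\le\sqrt D$. Lemma 3.2 now gives $a\cdot z\le0$, whence

$$a\cdot w\le a\cdot(w-z)\le2^{-13}\sqrt\varepsilon\le\varepsilon/8.$$

Since $w\cdot a^\circ\ge0$, the claim follows. ∎

**LEMMA 4.4.** *Steps 1–3 together increase $E$ by at most $11\varepsilon/8$. Halving a row of weight $\kappa_i$ decreases $E$ by at least $\kappa_i/4-2^{-8}$, and doubling a row decreases it by at least $1/2$. The state after the iteration is regular.*

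*Proof.* We have $\|h\|_{B^{-1}}=\|a-a^\circ\|_B\le2^{-9}+2^{-14}$, and so $\|h\|\le\|h\|_A\le2^{-8}$. Put $\Delta=B^{-1}-A$, and ignore the rounding of the coefficients for the moment. The new value of $x$ is

$$x-a^\circ-(A-\mathrm{Id})h+a=x+h+\Delta h.$$

The new row has coefficient 1 and contributes nothing to the second term of $E$. Expanding the squares and using (4.2), we find that the new value $E'$ satisfies

$$E'\le E+2h\cdot(s+a^\circ)+h^\top Ah+2(x+h)\cdot\Delta h+\|\Delta h\|^2.$$

Now $h\cdot s=w\cdot(a-a^\circ)$, and

$$2h\cdot a^\circ+h^\top Ah=\|a\|_B^2-\|a^\circ\|_B^2-h\cdot\Delta h.$$

Lemmas 4.1 and 4.3 therefore give

$$E'\le E+\tfrac54\varepsilon+(2x+h+\Delta h)\cdot\Delta h\le E+\tfrac54\varepsilon+3/\sqrt D.$$

The number $\sqrt{E'}$ is the Euclidean norm of an affine function of the coefficients. Rounding changes it by at most $\eta\sum_i(\|a_i\|+4)\le D^{-2}$, and hence changes $E'$ by at most $1/D$. Since $3/\sqrt D+1/D\le\varepsilon/8$, the first assertion follows.

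As $|a_i\cdot h|/\kappa_i\le\|h\|_A$, Step 3 changes each coefficient by at most $2^{-7}$. Step 4 does not change $x$. A halving moves $\lambda_i$ from $[1/2-2^{-7},1/2)$ into $[1-2^{-6},1)$, so its term in $E$ falls from at least $\kappa_i/4$ to at most $2^{-8}$. A doubling moves $\lambda_i$ from $(2,2+2^{-7}]$ into $(1,1+2^{-8}]$, so its term falls by at least $1/2$.

Regularity follows from these facts, Lemma 3.2, and $11\varepsilon/8\le2^{-17}$. ∎

**THEOREM 4.5.** *A chain returned by the algorithm is flat, and all targets conform to its frame. With the heights (2.4), its last member minimizes $f$.*

*Proof.* Flatness is the stopping condition. Conformity follows from Lemmas 4.2 and 4.4, and the last assertion from Lemma 2.3. ∎

We turn to the running time.

**LEMMA 4.6.** *The algorithm stops after fewer than $2^{29}d\ln D$ events. This number is $O(n\log n)$ and is less than $D$.*

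*Proof.* Let $J=\{i\in I\mid\kappa_i=1\}$. For $S\subseteq J$, put

$$A_S=A-\tfrac{63}{64}\sum_{i\in S}a_ia_i^\top.$$

This is the matrix that would result from halving the rows in $S$, and $A/64\preceq A_S\preceq A$. Define

$$\Psi=\min_{S\subseteq J}\bigl\{\ln\det A_S+|S|/16\bigr\},\qquad\Phi=\Psi-E/2.$$

Initially $\Phi=0$, and always $\Phi\le\ln\det A\le40d\ln D$. It suffices to show that each event increases $\Phi$ by more than $2^{-23}$, where a deletion is counted together with the insertion that follows it.

*Deletion.* Let $S$ attain the minimum after the deletion. The same $S$ was available before. So, by Lemma 4.3, $\Psi$ decreases by at most

$$\ln(1+a_j^\top A_S^{-1}a_j)\le64\cdot2^{-31}\le\varepsilon/32.$$

*Insertion.* Let $S$ attain the minimum after the insertion. If $S$ contains the new index, then removing that index shows that $\Psi$ has increased by at least $1/16$. Otherwise, in terms of the matrices before the insertion, $\Psi$ has increased by at least

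$$\ln(1+a^\top A_S^{-1}a)\ge\ln\bigl(1+(1-1/D)\varepsilon\bigr)\ge\tfrac{15}{16}\varepsilon.$$

In either case, Lemma 4.4 shows that Steps 1–3 increase $\Phi$ by at least

$$\bigl(\tfrac{15}{16}-\tfrac1{32}-\tfrac{11}{16}\bigr)\varepsilon>2^{-23}.$$

*Halving a row $i$ of weight 1.* Each new matrix $A_S$ equals the old matrix $A_{S\cup\{i\}}$. So $\Psi$ decreases by at most $1/16$, while $E/2$ decreases by at least $1/8-2^{-9}$.

*Halving a row of weight 16.* In each $A_S$, one rank-one term is multiplied by $1/4$. So $\Psi$ decreases by at most $\ln4$, while $E/2$ decreases by at least $2-2^{-9}$.

*Doubling a row.* Here $\Psi$ does not decrease, while $E/2$ decreases by at least $1/4$.

The number of events is thus at most $40\cdot2^{23}d\ln D<2^{29}d\ln D\le\frac12\sqrt D\ln D<D$. Every iteration that does not stop the algorithm contains an event, so the algorithm stops. ∎

**LEMMA 4.7.** *Apart from obtaining the heights and the integers $\gamma_j$, the algorithm performs $O(n^3\log n)$ additions, subtractions, comparisons, and array accesses, all on integers of $O(\log n)$ bits.*

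*Proof.* Since $|I|=O(n)$, an update takes $O(n^2)$ arithmetic operations, and so does the rest of an iteration. By Lemma 4.6 there are $O(n\log n)$ updates and iterations. There are $O(n)$ phases, each spending $O(n^2\log n)$ operations in Contract and Spread. The total is $O(n^3\log n)$.

We next bound the scales. A new row has norm greater than $2^{-11}$. Suppose a halving leaves $\|a_i\|\le1/D$. Then $\lambda_i\in[1-2^{-6},1)$, and each of the fewer than $D$ remaining iterations changes $\lambda_i$ by at most $\|a_i\|\|h\|+\eta\le2^{-7}/D$. So this row is never rescaled again. Thus $1/(2D)<\|a_i\|\le4D^{20}$ at all times. As $2\le\|c_i\|\le D^{20}$, all scales lie between $D^{-22}$ and $D^{21}$.

The entries of $B$, the numbers $\rho_i$ and $\lambda_i$, and the entries of the vectors in Spread are multiples of $\eta/2$ of magnitude $D^{O(1)}$. In Spread the weights are polynomially bounded, and each search has $O(\log n)$ stages. Every other number is obtained from these by a bounded number of products, inner products, and quotients. Hence all numbers are represented by integers of $O(\log n)$ bits.

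It remains to eliminate multiplication and division of these integers. Store them in radix $\lceil\sqrt d\rceil$, so that each has $O(1)$ digits. Using only additions and comparisons, tabulate the products of two digits and the quotients and remainders of a two-digit number by a digit. This takes $O(n^{3/2})$ time. The classical multiple-precision algorithms [22, section 4.3.1] then perform each multiplication or division with $O(1)$ additions, subtractions, comparisons, and array accesses. ∎

Without the tables, binary multiplication and division by repeated doubling give $O(n^3\log^2n)$ operations instead.

**THEOREM 4.8.** *Let $f:3^V\to\mathbf R$ be a bisubmodular function with $f(0)=0$, given by an evaluation oracle. A deterministic fully combinatorial algorithm finds a minimizer of $f$ in $O(n^2\log n\cdot\mathrm{EO}+n^3\log n)$ time. It also finds the minimum-norm point of $\mathrm P(f)$, which attains the minimum in Theorem 2.1. Each coordinate of this point is returned as a difference of two function values together with an integer denominator at most $n$.*

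*Proof.* Run the algorithm with the heights (2.4). The assertions about the output follow from Theorem 4.5 and Lemma 2.3. By Lemma 4.6, it examines $O(n\log n)$ chains, each requiring at most $n$ evaluations.

The lower convex hull defining $\varphi$ is found by one scan with $O(n)$ comparisons of slopes. The denominators are integers at most $n$. So each comparison needs only multiplications by such integers, and these take $O(\log n)$ additions by repeated doubling, as in [17].

Each $F_j$ is kept as a fraction. Its denominator is a positive integer at most $n$, and its numerator is an integer combination of at most three function values, with coefficients of magnitude at most $n$. Two heights are therefore compared in $O(\log n)$ operations. After clearing the two denominators in (3.4), binary long division finds $\gamma_j$ with $O(\log n)$ doublings, subtractions, and comparisons.

This work amounts to $O(n^2\log^2n)$ operations in total, and Lemma 4.7 accounts for the rest. ∎

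Nothing in Lemmas 4.1–4.4, 4.6, or 4.7 depends on how the heights are produced. In particular, different calls may use different bisubmodular functions. This gives the following extension.

**THEOREM 4.9.** *Let $\tau:3^V\to\mathbf R\cup\{+\infty\}$ take at least one finite value. Suppose that for every value $t$ of $\tau$ there is a bisubmodular function $f_t$, not necessarily vanishing at $0$, such that*

*(i) $f_t(q)<0$ if and only if $\tau(q)<t$;*

*(ii) $f_t(q)=0$ if $\tau(q)=t<+\infty$.*

*Given oracles for $\tau(q)$ and $f_t(q)$, a minimizer of $\tau$ can be found deterministically with $O(n^2\log n)$ oracle calls and $O(n^3\log n)$ additions, subtractions, comparisons, and array accesses. The same holds for $\tau$ defined on $2^V$ and submodular functions $f_t$.*

*Proof.* Let the targets be the minimizers of $\tau$. Given a chain, put

$$t=\min_{0\le j\le k}\tau(q_j),\qquad F_j=f_t(q_j)\quad(j=1,\dots,k).$$

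By (i), all $F_j$ are nonnegative, and so is $f_t(0)$. Lowering $f_t(0)$ to zero preserves bisubmodularity, because the defining inequality is an identity when $p=0$ or $q=0$. Thus (2.2) gives

$$\sum_jF_j\,(b_j\cdot q)\le f_t(q)\tag{4.3}$$

for every nonzero target $q$. Since $\tau(q)$ is finite and at most $t$, the right side is nonpositive by (i) and (ii). For $q=0$, inequality (2.3) is trivial. So we have a height oracle.

Suppose the chain is flat, and let $q$ be a target. If $q=0$, it is a member of the chain. Otherwise (4.3) gives $f_t(q)\ge0$, and so $\tau(q)\ge t$. In both cases the chain contains a minimizer of $\tau$. The operation count follows from Lemmas 4.6 and 4.7, with the $\gamma_j$ computed by binary long division.

For set functions, identify $X\subseteq V$ with $\chi_X$. If some sign $\sigma_i$ is negative, return $F_j=1$ for $j\ge i$ and $F_j=0$ otherwise. Then $\sum_jF_jb_j=-\chi_{v_i}$, so (2.3) holds and the chain is not flat.

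Before treating the remaining case, we make the vectors $p_v$ nonnegative. If some $p_v$ has a negative component, then every target has $q(v)=0$, because targets are nonnegative and conform to the frame. We let Contract delete every such $v$ as well. This preserves conformity and does not affect the rest of the analysis.

When all signs are positive, the chain now consists of ordinary sets. Define the heights as above. Lowering $f_t(\emptyset)$ preserves submodularity, and the greedy algorithm for submodular functions [10] gives (4.3). The remainder of the proof is unchanged. ∎

**COROLLARY 4.10.** *Let $f$ and $-r$ be bisubmodular functions given by evaluation oracles, where $f$ is nonnegative and $r$ takes a positive value. If multiplication and division are allowed, then*

$$\min\{f(q)/r(q)\mid r(q)>0\}$$

*can be computed deterministically in time (1.1). The same holds for submodular $f$ and $-r$. In particular, this bound holds for line search from a given point of a bisubmodular or submodular polyhedron in an arbitrary direction.*

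*Proof.* Let $\tau=f/r$ where $r>0$, and $\tau=+\infty$ elsewhere. Put $f_t=f-tr$ for finite $t\ge0$, and $f_{+\infty}=-r$. These functions satisfy the hypotheses of Theorem 4.9.

For a point $x^\circ\in\mathrm P(f)$ and a direction $u$, where $f$ is now any bisubmodular function with $f(0)=0$, the longest feasible step is the minimum of $(f(q)-x^\circ\cdot q)/(u\cdot q)$ over $u\cdot q>0$. The numerator is nonnegative and bisubmodular, so the first assertion applies. The submodular case is the same. If no $q$ has $u\cdot q>0$, which is seen from the signs of $u$, the step is unbounded. ∎

## 5. Conclusion.

We have shown that bisubmodular functions can be minimized by a deterministic fully combinatorial algorithm in $O(n^2\log n\cdot\mathrm{EO}+n^3\log n)$ time. Given a rank oracle for a delta-matroid and a vector $x^\circ$, applying Theorem 4.8 to the rank function minus $x^\circ\cdot q$ tests membership of $x^\circ$ in the delta-matroid polyhedron within this bound. When $x^\circ$ lies outside, it yields a most violated inequality and the nearest point of the polyhedron.

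The algorithm is fully combinatorial in the formal sense of [17]. Unlike the augmenting path algorithms of [12, 23], it maintains an approximate inverse matrix with short entries, and the constants in our analysis are far too large for practical use. It would be desirable to attain the same bound by an algorithm that works with paths and exchanges alone.
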